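# TILTED GRADIENT PATHS AND THE COMPLEXITY OF FOLLOWING STEEPEST DESCENT ON NONCONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of reaching an $\epsilon$-stationary point along a curve that satisfies the steepest descent equation with relative error $\eta$. Let the objective have a finite initial gap $D$ and a Lipschitz Hessian with known constant $L$. A slightly tilted gradient path reaches such a point with $O(1+\sqrt{L/\eta}\,D\epsilon^{-3/2})$ gradient and Hessian evaluations, however large the Hessian is. For small $\eta$ and $\epsilon$, this is optimal among deterministic algorithms. If the gradient also has a known Lipschitz constant, a polynomial version of the path needs only $O(\epsilon^{-7/4})$ gradient evaluations for fixed $\eta$, in exact arithmetic and in any dimension. These orders in $\epsilon$ equal the best known dimension-free orders for finding an arbitrary stationary point. If steepest descent converges to a nondegenerate minimizer and $\eta$ is below a positive margin, both algorithms converge to that minimizer. We also give a convex example on which exact trust region steps need $\Omega(\eta^{-1})$ iterations, whatever the radii, while the gradient path needs $O(\eta^{-1/2})$.

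*Mathematics subject classification:* 65K05, 90C30, 90C60.
*Key words:* Nonconvex optimization, Gradient path, Curvilinear search, Basin of attraction, Evaluation complexity.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is smooth and possibly nonconvex, and with its steepest descent equation

$$\dot x(t)=-\nabla f(x(t)),\qquad x(0)=x_0. \tag{1.2}$$

Replacing $f$ in (1.2) by a quadratic model gives the gradient path [4, 21]. Bulteau and Vial [5] placed it in a trust region framework, together with the optimal path, which consists of the exact solutions of the trust region subproblems. Zhou and Sun [23] scale the gradient path by a Bunch–Parlett factorization and combine it with an automatic radius and nonmonotone searches. They prove $\liminf\|\nabla f(x_k)\|=0$ and a superlinear local rate. Conclusions of this kind hold for other paths too, and they do not say which stationary point is found.

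Equation (1.2), however, selects a particular minimizer, and sometimes this is the one wanted. It defines the reaction paths and basins of an energy landscape, and fast minimization methods are known to distort these basins [2, 19]. Kelley and Keyes [16] show, under stability assumptions, that pseudo-transient continuation finds the limit of the differential equation if the first time step is small enough. Gradient descent with short steps also follows (1.2) [11], but its worst-case bound is of order $\epsilon^{-2}$ and proportional to the size of the Hessian.

Better rates are known when the Hessian is Lipschitz and any point with $\|\nabla f\|\le\epsilon$ is acceptable. Cubic regularization needs $O(\epsilon^{-3/2})$ evaluations [9, 18], which is optimal [7]. Accelerated gradient methods need $O(\epsilon^{-7/4}\log\epsilon^{-1})$ gradients [6], and Li and Lin [17] removed the logarithm. A matching lower bound for deterministic methods is reported in [22]. These analyses do not tie the output to the solution of (1.2).

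We show that both rates can be attained while following steepest descent. Fix $0<\eta\le\frac12$. An *$\eta$-curve* is a locally Lipschitz curve $\gamma$ with $\gamma(0)=x_0$ and

$$\|\dot\gamma(t)+\nabla f(\gamma(t))\|\le\eta\|\nabla f(\gamma(t))\|\quad\text{for almost every }t, \tag{1.3}$$

where $\|\cdot\|$ is the Euclidean norm. It solves (1.2) exactly with a time-dependent preconditioner within $\eta$ of the identity. A point is *$\eta$-reachable* if it lies on an $\eta$-curve. The task is to find an $\eta$-reachable point with $\|\nabla f\|\le\epsilon$.

Let $D=f(x_0)-\inf f<\infty$, let $L$ be a known Lipschitz constant of the Hessian, and put

$$N=\sqrt{L/\eta}\;D\,\epsilon^{-3/2}. \tag{1.4}$$

Our results count evaluations, in exact arithmetic.

- With Hessians, the task takes at most $1+7N$ iterations, and every accumulation point is second-order stationary (Theorem 3.3).
- With gradients alone and a known bound $\|\nabla^2f\|\le M$, it takes $O(\eta^{-1/4}\ln(1/\eta)\,M^{1/2}L^{1/4}D\epsilon^{-7/4})$ evaluations as $\epsilon\to0$ (Theorem 3.6).
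- If (1.2) converges to a nondegenerate minimizer, both methods converge to it when $\eta$ is below an explicit positive bound (Theorem 3.7).
- For small $\eta$ and $\epsilon$, every deterministic algorithm needs $\Omega(N)$ evaluations in the worst case, already for $n=2$ (Theorem 4.1). Steps on the optimal path cannot attain this order in $\eta$ (Theorem 4.2).

Several ingredients are known. A step on the gradient path is an exponential Rosenbrock–Euler step [13]. Condition (1.3) is a form of defect control [12, 14], and our first stopping rule resembles that of [3]. Chebyshev acceleration of strongly convex gradient flows appears in [10]. Our polynomials adapt the random walk expansion of [8, 20], and negative curvature is detected by Chebyshev recurrences in [1]. Theorem 4.1 uses the standard device of hiding perturbations between evaluation points [15].

The new device is a tilt of the path toward negative curvature, small enough to respect (1.3). Low-degree polynomials cannot approximate the gradient path for a long time when the Hessian is strongly indefinite. The tilt forces the path to leave the trust region before the approximation fails.

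Section 2 states the algorithms and Section 3 analyses them. Section 4 contains the lower bounds, and Section 5 closes the paper.

## 2. Tilted Gradient Path Algorithms

At the current point $x$, write

$$g=\nabla f(x)\ne0,\quad B=\nabla^2f(x),\quad q(s)=g^Ts+\tfrac12s^TBs,\quad \sigma=2L/\eta .$$

For a path $s(t)$ with $s(0)=0$, let $p(t)=g+Bs(t)$ be the model gradient. Both algorithms use only portions of paths on which

(P1) $\|\dot s(t)+p(t)\|\le\frac\eta2\|p(t)\|$;

(P2) $\sigma\|s(t)\|^2\le\|p(t)\|$.

We first form the path that uses the Hessian. Let $\Gamma(t)=-\int_0^te^{-t'B}g\,dt'$ be the gradient path, and let $\mu=\max\{0,-\lambda_{\min}(B)\}$. If $\mu=0$, take $s=\Gamma$. Otherwise choose a unit vector $v$ with $Bv=-\mu v$ and $v^Tg\le0$, and take

$$s(t)=\Gamma(t)+\frac\eta2\Big(\int_0^te^{\mu(t-t')}\|y(t')\|\,dt'\Big)v,\qquad y(t)=e^{-tB}\big(g-(v^Tg)v\big). \tag{2.1}$$

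We call $s$ the *tilted gradient path*.

**Algorithm 2.1.**

Step 0. *Choose $x_0$, $L$, $\eta\in(0,\frac12]$ and $\epsilon\ge0$. Set $k=0$.*

Step 1. *Evaluate $g_k=\nabla f(x_k)$. Return $x_k$ if $\|g_k\|\le\epsilon$.*

Step 2. *Evaluate $B_k=\nabla^2f(x_k)$ and form the tilted gradient path.*

Step 3. *Let $t_k$ be the first time at which $\|p(t)\|=\sigma\|s(t)\|^2$.*

Step 4. *Set $x_{k+1}=x_k+s(t_k)$, increase $k$ by one and return to Step 1.*

Next we form a path from gradients alone. Suppose $\|B\|\le M$. Given a vector $\tilde g$ and numbers $\nu,a>0$, put

$$b=M+\nu,\quad Z=\frac{MI-B}{b},\quad m=\big\lceil5a\sqrt{b/\nu}\,\big\rceil,\quad \bar t=\frac a\nu,\quad \zeta=\frac{\eta e^{-a}}{100(1+b\bar t)}. \tag{2.2}$$

Let $T_j=T_{-j}$ be the Chebyshev polynomials. The vectors $w_j=T_j(Z)\tilde g$ satisfy $w_0=\tilde g$, $w_1=Zw_0$ and $w_{j+1}=2Zw_j-w_{j-1}$. We run this recurrence with each product $Bw$, $w\neq0$, replaced by

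$$\frac{\|w\|}{h}\Big(\nabla f\big(x+hw/\|w\|\big)-g\Big),\qquad h=\frac{b\,\zeta\,6^{-m}}{2L}. \tag{2.3}$$

This gives vectors $\hat w_0,\dots,\hat w_m$ at the cost of at most $m$ gradients. Let the scalars $c_j(t)$, $|j|<m$, solve

$$\dot c_j=\tfrac b2(c_{j-1}-2c_j+c_{j+1}),\qquad c_{\pm m}\equiv0, \tag{2.4}$$

with $c_0(0)=1$ and all other initial values zero. The *polynomial path* is

$$s(t)=-\int_0^te^{\nu t'}\sum_{|j|<m}c_j(t')\,\hat w_{|j|}\,dt',\qquad 0\le t\le\bar t. \tag{2.5}$$

**Algorithm 2.2.**

Step 0. *Choose $x_0$, $L$, $M$, $\eta\in(0,\frac12]$ and $\epsilon\ge0$. Set $k=0$.*

Step 1. *Evaluate $g_k$ and put $G=\|g_k\|$. Return $x_k$ if $G\le\epsilon$. Otherwise set $\bar\Delta=\frac12\sqrt{\eta G/L}$ and $\Delta=\min\{G/M,\bar\Delta\}$.*

Step 2. *Set $\tilde g=g_k$ and $i=0$.*

Step 3. *With $\nu=2^iG/\Delta$ and $a=2\ln(64\cdot4^i/\eta)$, compute $\hat w_0,\dots,\hat w_m$. If $\|\hat w_m\|>4G$, add $2^{-i-4}\eta G\,\hat w_m/\|\hat w_m\|$ to $\tilde g$, increase $i$ by one and repeat this step.*

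Step 4. *Form the path (2.5). Let $t_k$ be the first time at which $\|s(t)\|=\Delta$ or $\|\dot s(t)\|=\frac58G$.*

Step 5. *If $\|s(t_k)\|=\Delta<\bar\Delta$, replace $\Delta$ by $\min\{2\Delta,\bar\Delta\}$ and return to Step 2.*

Step 6. *Set $x_{k+1}=x_k+s(t_k)$, increase $k$ by one and return to Step 1.*

**Remark 2.3.** 1) In both algorithms, finding $t_k$ is a one-dimensional computation that needs no further evaluation of $f$ or its derivatives.

2) The difference step (2.3) is chosen for analysis in exact arithmetic. If exact Hessian-vector products are available, one takes $\hat w_j=w_j$, and the same bounds count these products.

3) We do not use the scaling of [23], since it changes the metric and hence the equation being followed. Algorithm 2.2 needs no matrix factorization.

## 3. Convergence and Complexity Analysis

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

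**Assumption 3.1.** *(i) $f$ is twice continuously differentiable and bounded below, and $\nabla f(x_0)\ne0$.*

*(ii) $\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|$ for all $x,x'$, where $L>0$.*

*(iii) For Algorithm 2.2 only, $\|\nabla^2f(x)\|\le M$ for all $x$.*

**Lemma 3.2.** *If (P1) and (P2) hold on an interval, then $\gamma=x+s$ satisfies (1.3) there, and*

$$\tfrac78\|p\|\le\|\nabla f(\gamma)\|\le\tfrac98\|p\|,\qquad -\frac{d}{dt}f(\gamma)\ge\tfrac34\|p\|\,\|\dot s\|. \tag{3.1}$$

*Proof.* By (P2), $\|\nabla f(\gamma)-p\|\le\frac L2\|s\|^2\le\frac\eta4\|p\|$. This gives the first part of (3.1). With (P1) it gives

$$\|\dot\gamma+\nabla f(\gamma)\|\le\tfrac{3\eta}4\|p\|\le\eta\|\nabla f(\gamma)\|.$$

The cosine of the angle between $\dot\gamma$ and $-\nabla f(\gamma)$ is therefore at least $\sqrt{1-\eta^2}\ge\sqrt3/2$. The second part of (3.1) follows from $\frac78\cdot\frac{\sqrt3}2>\frac34$. ∎

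**Theorem 3.3.** *Under Assumption 3.1, Algorithm 2.1 is well defined, its iterates lie on one $\eta$-curve, and*

$$\sum_{k\ge1}\|g_k\|^{3/2}\le7\sqrt{L/\eta}\,D,\qquad \lambda_{\min}(\nabla^2f(x_k))\ge-4\eta^{-3/2}\sqrt{L\|g_k\|}\quad(k\ge1). \tag{3.2}$$

*If $\epsilon>0$, it stops after at most $1+7N$ iterations. If $\epsilon=0$, every accumulation point has zero gradient and positive semidefinite Hessian.*

*Proof.* If $\mu=0$, then $\dot s=-p$. If $\mu>0$, differentiating (2.1) gives

$$\dot s=-p+\tfrac\eta2\|y\|v, \tag{3.3}$$

and $y$ is the component of $p$ orthogonal to $v$. Thus (P1) always holds.

Suppose that $t_k$ does not exist. Then $\sigma\|s\|^2<\|p\|\le\|g\|+\|B\|\|s\|$ for all $t$, so $s$ is bounded. By (P1), $-\frac d{dt}q(s)\ge\frac34\|p\|^2$, so $p\to0$ along some sequence of times. Along it $s\to0$, and hence $p\to g\ne0$, a contradiction.

So $t_k$ exists, $s_k=s(t_k)\ne0$, and Lemma 3.2 applies on $[0,t_k]$. The pieces join into an $\eta$-curve. Moreover,

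$$\tfrac78\sigma\|s_k\|^2\le\|g_{k+1}\|\le\tfrac98\sigma\|s_k\|^2, \tag{3.4}$$

and

$$f(x_k)-f(x_{k+1})\ge\tfrac34\sigma\int_0^{t_k}\|s\|^2\|\dot s\|\,dt\ge\tfrac\sigma4\|s_k\|^3\ge\tfrac17\sqrt{\eta/L}\,\|g_{k+1}\|^{3/2}.$$

Summation proves the first part of (3.2).

For the second part, let $\mu>0$ and $\xi=v^Ts$. By (3.3), $\dot\xi=-v^Tg+\mu\xi+\frac\eta2\|y\|$. The component $s-\xi v$ has derivative $-y$. Hence $\xi\ge\frac\eta2\|s-\xi v\|$, which implies $\xi\ge\frac{2\eta}5\|s\|$. At time $t_k$,

$$\sigma\|s_k\|^2=\|p\|\ge-v^Tp\ge\mu\xi\ge\tfrac{2\eta}5\mu\|s_k\|.$$

Thus $\mu\le5L\eta^{-2}\|s_k\|$, which is also true when $\mu=0$. It follows that

$$\lambda_{\min}(\nabla^2f(x_{k+1}))\ge-\mu-L\|s_k\|\ge-\tfrac{21}4L\eta^{-2}\|s_k\|.$$

By (3.4), $\|s_k\|^2\le4\eta\|g_{k+1}\|/(7L)$. This proves (3.2), and the remaining assertions follow from (3.2). ∎

We turn to Algorithm 2.2. With $z=(M-\lambda)/b$, define the polynomial

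$$\kappa_t(\lambda)=e^{\nu t}\sum_{|j|<m}c_j(t)T_j(z).$$

**Lemma 3.4.** *Let $a\ge2\ln(64/\eta)$ and $0\le t\le\bar t$. Then $c_j(t)\ge0$ and $\sum_jc_j(t)\le1$. There is $\theta(t)\in[0,\eta/100]$ such that, for all $\lambda$,*

$$1-\kappa_t(\lambda)-\lambda\int_0^t\kappa_{t'}(\lambda)\,dt'=\theta(t)T_m(z). \tag{3.5}$$

*Furthermore,*

$$\kappa_t(\lambda)\ge\tfrac12e^{\nu t/2}\qquad\text{for }\lambda\le-\nu/2. \tag{3.6}$$

*Proof.* The linear system (2.4) has nonnegative off-diagonal coefficients, so $c_j\ge0$. Put

$$U(t,z)=\sum_jc_j(t)T_j(z),\qquad r=\tfrac b2(c_{m-1}+c_{1-m})\ge0,\qquad R(t)=\int_0^tr(t')\,dt'.$$

Since $T_{j+1}+T_{j-1}=2zT_j$, we have

$$\partial_tU=-b(1-z)U-r\,T_m(z),\qquad U(0,z)=1. \tag{3.7}$$

Taking $z=1$ gives $\sum_jc_j=1-R\le1$. Taking $z_1=1+\nu/b$ gives

$$0\le e^{-\nu t}U(t,z_1)=1-T_m(z_1)\int_0^te^{-\nu t'}r(t')\,dt'.$$

Also $T_m(z_1)\ge\frac12(1+\sqrt{\nu/b})^m\ge\frac12\,2^{m\sqrt{\nu/b}}\ge\frac12\,2^{5a}$. Consequently,

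$$e^{\nu t}R(t)\le2e^{2a}2^{-5a}\le2e^{-a}\le\eta/100. \tag{3.8}$$

Since $b(1-z)=\lambda+\nu$, equation (3.7) reads $\partial_t\kappa_t=-\lambda\kappa_t-e^{\nu t}r\,T_m(z)$. Integration gives (3.5) with $\theta(t)=\int_0^te^{\nu t'}r\,dt'$, which is bounded by (3.8).

If $\lambda\le-\nu$, then all $T_j(z)\ge1$, so $\kappa_t\ge e^{\nu t}(1-R)$. If $-\nu<\lambda\le-\nu/2$, then $|T_m(z)|\le1$, and solving (3.7) gives $\kappa_t\ge e^{-\lambda t}-e^{\nu t}R$. In both cases (3.8) implies (3.6). ∎

**Lemma 3.5.** *Let Assumption 3.1 hold and $0<\Delta\le\bar\Delta$. Steps 2–4 of Algorithm 2.2 use at most $C\ln(1/\eta)(1+\sqrt{M\Delta/G})$ gradients. The time $t_k$ exists in $(0,\bar t\,]$, and on $[0,t_k]$,*

$$\|\dot s+p\|\le\eta G/4,\qquad\|p\|\ge G/2. \tag{3.9}$$

*In particular, (P1) and (P2) hold there.*

*Proof.* The tilts in Step 3 have total norm at most $\eta G/8$. So at all times

$$\|\tilde g-g\|\le\eta G/8,\qquad\|\tilde g\|\le\tfrac{17}{16}G. \tag{3.10}$$

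*Difference errors.* We have $\|Z\|\le2$. By (2.3), each product $Zw$ is computed with error at most $\omega\|w\|$, where $\omega=Lh/(2b)=\zeta6^{-m}/4$. Induction in the recurrence gives $\|\hat w_j\|\le6^j\|\tilde g\|$ and $\|\hat w_j-w_j\|\le2\omega6^j\|\tilde g\|$. Therefore

$$\|\hat w_j-w_j\|\le\zeta G\le G/100\qquad(0\le j\le m). \tag{3.11}$$

*Effect of a tilt.* Suppose $\|\hat w_m\|>4G$ in pass $i$ of Step 3. Let $\Pi$ be the spectral projector of $B$ for the eigenvalues below $-\nu$. For all other eigenvalues $z\in[0,1]$, so $\|(I-\Pi)w_m\|\le\|\tilde g\|$. By (3.10) and (3.11),

$$\|\Pi w_m\|\ge\tfrac23\|\hat w_m\|.$$

In particular $\Pi\ne0$, so $\nu<M$. Since $T_m(Z)$ is positive definite on the range of $\Pi$, we have $(\Pi\tilde g)^T\Pi w_m\ge0$. The updated vector $\tilde g^+$ thus satisfies

$$\|\Pi\tilde g^+\|\ge2^{-i-4}\eta G\,\frac{\|\Pi w_m\|-\zeta G}{\|\hat w_m\|}\ge2^{-i-5}\eta G. \tag{3.12}$$

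*Cost.* Pass $0$ has $b/\nu=1+M\Delta/G$. A pass $i\ge1$ occurs only if its value of $\nu$ is below $2M$, and then $b/\nu\le3\cdot2^{-i}M\Delta/G$. So Step 3 terminates. As $a\le C(i+1)\ln(1/\eta)$, summing $m$ over the passes gives the stated cost.

*Accuracy.* From now on all quantities refer to the last pass, with index $i$, in which $\|w_m\|\le5G$. Let $\bar s(t)=-\int_0^t\kappa_{t'}(B)\tilde g\,dt'$. By (3.5),

$$\|\dot{\bar s}+\tilde g+B\bar s\|=\theta\|w_m\|\le\eta G/20.$$

By (2.2), (3.11) and Lemma 3.4,

$$\|\dot s-\dot{\bar s}\|\le\frac{\eta G}{100},\qquad\|s-\bar s\|\le\frac{\eta G}{100b}\le\frac{\Delta}{100}. \tag{3.13}$$

With (3.10) and $\|B\|\le b$, these bounds prove the first inequality of (3.9) on all of $[0,\bar t\,]$.

Initially $\|\dot s\|=\|\tilde g\|\ge\frac{15}{16}G$. Until a stopping condition in Step 4 is met, we therefore have $\|p\|\ge\frac58G-\frac18G=G/2$ and $\sigma\|s\|^2\le\sigma\bar\Delta^2=G/2$. These give (P1) and (P2). It remains to show that a stopping condition is met by time $\bar t$.

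*Stopping when $i\ge1$.* By (3.12) for pass $i-1$, the component of $\tilde g$ on the eigenvalues below $-\nu/2$ has norm at least $2^{-i-4}\eta G$. By (3.6),

$$\|\bar s(\bar t)\|\ge2^{-i-4}\eta G\,\frac{e^{a/2}-1}{\nu}=\frac{\eta}{16\cdot4^i}\Big(\frac{64\cdot4^i}{\eta}-1\Big)\Delta\ge3\Delta.$$

By (3.13), $\|s\|$ reaches $\Delta$ before time $\bar t$.

*Stopping when $i=0$.* Put $\tau=\Delta/G$, so that $\bar t=a\tau>8\tau$. Suppose that no stop occurs in $[0,8\tau]$. The function $E=-q(s)$ satisfies $\dot E\ge\frac34\|p\|^2$ and

$$E=-\tfrac12(g+p)^Ts\le\tfrac32\Delta\|p\|.$$

Hence $\dot E\ge\frac3{16}G^2$ and $\dot E\ge E^2/(3\Delta^2)$. The first bound gives $E(4\tau)\ge\frac34G\Delta$. The second then gives

$$\frac1{E(8\tau)}\le\frac4{3G\Delta}-\frac{4\tau}{3\Delta^2}=0,$$

which is impossible. ∎

**Theorem 3.6.** *Under Assumption 3.1, the iterates of Algorithm 2.2 lie on one $\eta$-curve. If $\epsilon>0$, the algorithm stops after at most*

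$$C\ln(1/\eta)\,(1+N)\Big(1+M^{1/2}\Big(\frac{\eta}{L\epsilon}\Big)^{1/4}\Big) \tag{3.14}$$

*gradient evaluations.*

*Proof.* The first assertion follows from Lemmas 3.2 and 3.5.

The radii tried in one iteration double from $G/M$, except that they are capped at $\bar\Delta$. By Lemma 3.5, an iteration with final radius $\Delta$ therefore costs at most

$$C\ln(1/\eta)\big(1+\sqrt{M\Delta/G}\big). \tag{3.15}$$

Here $\sqrt{M\Delta/G}\le S(G):=M^{1/2}(\eta/(LG))^{1/4}$.

Call the iteration *long* if $\|s(t_k)\|=\bar\Delta$, and *short* otherwise. By (3.1) and (3.9), a long iteration reduces $f$ by at least $\frac38G\bar\Delta=\frac3{16}\sqrt{\eta/L}\,G^{3/2}$. So there are at most $6N$ long iterations, and their total cost is within (3.14).

A short iteration ends with $\|\dot s\|=\frac58G$. Then $\|p\|\le\frac34G$, and

$$\|g_{k+1}\|\le\tfrac{27}{32}\|g_k\|. \tag{3.16}$$

Also $M\Delta\ge\|p-g\|\ge G/4$, so its cost is at most $C\ln(1/\eta)S(G)$. Along consecutive short iterations, $S(G)$ increases geometrically by (3.16) and stays below $S(\epsilon)$. Each maximal run of short iterations is thus finite and costs at most $C\ln(1/\eta)S(\epsilon)$. There are at most $1+6N$ such runs. ∎

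We now identify the limit. Suppose the solution of (1.2) converges to $x_*$. Define the *margin* $\eta_*$ as the supremum of those $\eta\in[0,\frac12]$ for which every $\eta$-curve on $[0,\infty)$ converges to $x_*$.

**Theorem 3.7.** *Let Assumption 3.1 hold, and let the solution $x(t)$ of (1.2) converge to a point $x_*$ with $\lambda_*=\lambda_{\min}(\nabla^2f(x_*))>0$. Choose $t_*\ge1/\lambda_*$ with $\|x(t_*)-x_*\|\le\lambda_*/(4L)$, and put*

$$\Theta=\int_0^{t_*}\max\{0,-\lambda_{\min}(\nabla^2f(x(t)))\}\,dt.$$

*Then*

$$\eta_*\ge\min\Big\{\frac12,\ \frac{e^{-\Theta}}{16L\,t_*^{3/2}D^{1/2}}\Big\}. \tag{3.17}$$

*If $\eta<\eta_*$ and $\epsilon=0$, both algorithms converge to $x_*$. Algorithm 2.1 converges quadratically. In Algorithm 2.2, every sufficiently late iteration satisfies (3.16) and uses at most $C\ln(1/\eta)\sqrt{M/\lambda_*}$ gradients.*

*Proof.* Along an $\eta$-curve, $-\frac d{dt}f(\gamma)\ge\frac12\|\nabla f(\gamma)\|^2$, so

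$$\int\|\nabla f(\gamma)\|^2dt\le2D. \tag{3.18}$$

Let $\eta$ be at most the right side of (3.17). We use a one-sided Gronwall estimate, as in [11]. Let $\mu(t)$ be the integrand of $\Theta$. The distance $d=\|\gamma(t)-x(t)\|$ satisfies

$$\dot d\le\big(\mu(t)+\tfrac L2d\big)d+\eta\|\nabla f(\gamma)\|.$$

For $t\le t_*$, and as long as $d\le2/(Lt_*)$, this and (3.18) give

$$d\le e^{\Theta+1}\eta\sqrt{2t_*D}\le\frac1{4Lt_*}.$$

The bound therefore holds up to $t_*$, and $\|\gamma(t_*)-x_*\|\le\lambda_*/(2L)$.

For $t\ge t_*$, let $d=\|\gamma(t)-x_*\|$ instead. As long as $d\le\lambda_*/L$, we have $\dot d\le-\frac12\lambda_*d+\eta\|\nabla f(\gamma)\|$, and so

$$d(t)\le e^{-\lambda_*(t-t_*)/2}d(t_*)+\eta\int_{t_*}^te^{-\lambda_*(t-t')/2}\|\nabla f(\gamma(t'))\|\,dt'.$$

By (3.18), the last term is at most $\eta\sqrt{2D/\lambda_*}\le\lambda_*/(4L)$, and it tends to zero. So the estimate holds for all $t\ge t_*$ and $d\to0$. This proves (3.17).

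Now let $\eta<\eta_*$ and $\epsilon=0$. By (3.1), neither algorithm meets a zero gradient, and by Theorems 3.3 and 3.6, $\liminf\|g_k\|=0$. Suppose $\sum t_k<\infty$. By (3.18), the computed curve would have finite length and would reach a stationary point $\bar x$ in finite time. This is impossible, since near $\bar x$ its speed is at most a constant times $\|\gamma-\bar x\|$. The curve is therefore defined on $[0,\infty)$, and $x_k\to x_*$.

For large $k$ we have $B_k\succeq\frac12\lambda_*I$. By (P1), $q(s)\le0$, so $\|s\|\le4\|g_k\|/\lambda_*$. For Algorithm 2.1, (3.4) gives $\|g_{k+1}\|=O(\|g_k\|^2)$, which is quadratic convergence.

For Algorithm 2.2, eventually $\bar\Delta>4G/\lambda_*$. The iteration is then short, and its final radius is at most $8G/\lambda_*$. Now apply (3.15) and (3.16). ∎

## 4. Lower Bounds

In this section $n=2$ and points are written $(u,v)$. One evaluation may return $f$ and all its derivatives at a point.

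**Theorem 4.1.** *There are absolute constants $\eta_1,c,C>0$ with the following property. Let $\eta\le\eta_1$ and $\sqrt L\,D\epsilon^{-3/2}\ge C$. Consider smooth functions with $L$-Lipschitz Hessian and $f(x_0)-\inf f\le D$, and algorithms that make at most $cN$ evaluations.*

*(a) No deterministic algorithm always returns an $\eta$-reachable point with $\|\nabla f\|\le\epsilon$. Nor can one always decide which minimizer is the limit of (1.2). This remains true if $f$ has just two local minimizers, both nondegenerate, and all $\eta$-curves on $[0,\infty)$ converge to the same one.*

*(b) No randomized algorithm returns, with probability at least $2/3$ for every such $f$, an $\eta$-curve ending at a point with $\|\nabla f\|\le\epsilon$.*

*Proof.* Fix smooth functions of one variable as follows, each with bounded derivatives of orders one to three.

- $\alpha$ is nondecreasing, equals $-1$ on $(-\infty,0]$ and $1$ on $[2,\infty)$, and has $\alpha(1)=0<\alpha'(1)$.
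- $W$ is even and coercive, $|W'|\le1$, its only stationary points are $0,\pm1$, and $W''(\pm1)>0$.
- $\phi\ge0$ has compact support in $(0,1)$ and integral $1$.
- $\chi$ is bounded and nondecreasing, with $\chi'=1$ on $[-1,1]$.

All objectives below have Hessians with an absolute Lipschitz constant $L_0$. Rescaling $f$ and $x$ preserves $N$, and it preserves $\eta$-curves up to a change of time scale. So we may assume $L=L_0$, $\epsilon=\frac12$, $D\ge5$ and $x_0=0$.

Put $\rho=\sqrt\eta$, $K=\lfloor(D-2)/\rho\rfloor$, $X=K\rho$ and $u_*=X+1$. With $\eta_1\le\frac1{20}$, we have $X\ge2$ and $K\ge D/(2\sqrt\eta)$. Choose $c$ so that $cN\le K/4$. Let

$$f_0(u,v)=A(u)+\eta W(v),\qquad A'(u)=\alpha(u-X).$$

Run the algorithm on $f_0$. Call $j\in\{0,\dots,K-1\}$ *free* if no evaluation is made in the strip $j\rho<u<(j+1)\rho$. At least $3K/4$ indices are free.

(a) Set $\beta_0=0$. Let $\beta_{j+1}=\beta_j+7\eta\rho$ if $j$ is free, and $\beta_{j+1}=\beta_j-3\eta\rho$ otherwise. Then $\beta_K\ge2\eta X$. Define

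$$f_+(u,v)=f_0(u,v)-12\rho^3\sum_{j\text{ free}}\phi\Big(\frac u\rho-j\Big)\chi\Big(\frac{v-\beta_j}\rho\Big),\qquad f_-(u,v)=f_+(u,-v).$$

The summands have disjoint supports, so the third derivatives are bounded by an absolute constant. For small $\eta_1$, the initial gap is at most $X+2\le D$, and

$$\|\nabla f_\pm+(1,0)\|\le\tfrac1{10}\qquad\text{for }u\le X. \tag{4.1}$$

The stationary points are the saddle $(u_*,0)$ and the nondegenerate minimizers $(u_*,\pm1)$. The algorithm gives the same answer for $f_+$ and $f_-$.

Consider any $\eta$-curve of $f_+$. While $u\le X$, (4.1) gives $0.8\le\dot u\le1.2$ and $|\dot v|\le0.2$. The curve is thus a graph $v(u)$ with slope at most $\frac14$ in absolute value. In a free strip, $\dot v\ge12\eta\phi\chi'-2.1\eta$, so

$$\frac{dv}{du}\ge10\eta\,\phi\chi'-3\eta. \tag{4.2}$$

In the other strips, $dv/du\ge-3\eta$.

We claim that $v(j\rho)\ge\beta_j$ for all $j$. The induction step is immediate if $j$ is not free. Let $j$ be free. If $v(j\rho)\le\beta_j+\rho/2$, then $\chi'=1$ along the curve throughout the strip, and (4.2) gives a gain of at least $7\eta\rho$. Otherwise $v((j+1)\rho)\ge\beta_j+\rho/2-3\eta\rho\ge\beta_{j+1}$. This proves the claim, and $v(X)\ge2\eta X$.

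Afterwards the curve stays in $X\le u\le X+2$, because $\dot u$ points inward at both ends. There $f_+=f_0$. The function $V=v-2\eta|u-u_*|$ is at least $2\eta$ on entry. Whenever $0\le v\le1$, we have almost everywhere

$$\dot V\ge\eta|W'|+2\eta|A'|-(1+2\eta)\,\eta\,\big(|A'|+\eta|W'|\big)\ge0.$$

Since $0<V<2\eta$ implies $0<v<1$, the function $V$ cannot fall below $2\eta$. Hence $v\ge2\eta$ from then on.

By (4.1), every $\eta$-reachable point of $f_+$ with gradient norm at most $\frac12$ therefore has $v>0$. An $\eta$-curve on $[0,\infty)$ is bounded, because $f_+$ is coercive. So $\nabla f_+(\gamma(t))$ is Lipschitz in $t$, and it tends to zero by (3.18). The curve must converge to $(u_*,1)$.

For $f_-$, the corresponding points have $v<0$ and the limit is $(u_*,-1)$. The common answer is wrong for one of the two functions.

(b) Use the $2K$ functions $f_0\pm12\rho^3\phi(u/\rho-j)$. For suitable $L_0$ and $\eta_1$, they belong to the class and satisfy (4.1). Fix the random choices of the algorithm. For a free $j$, it returns the same curve for both signs.

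A correct curve spends positive time in the part of strip $j$ where $|\phi'|>1$. There the two gradients differ by more than $24\eta$. If (1.3) held for both, they would differ by at most $2.2\eta$. So the algorithm fails on at least $3K/4$ of the $2K$ functions. Averaging over the random choices, its success probability is at most $5/8$ on one of them. ∎

Finally we compare the two paths of [5]. An *optimal path step* from a nonstationary point is a solution of

$$(B+\lambda I)s=-g,\qquad\lambda\ge0. \tag{4.3}$$

This includes exact Euclidean trust region steps, cubic regularization steps and pseudo-transient continuation steps.

**Theorem 4.2.** *There are a convex function on $R^2$ satisfying Assumption 3.1, a point $x_0$ and a constant $c>0$ such that, for all small $\eta$, at least $c/\eta$ optimal path steps are needed to arrive at an $\eta$-reachable point with $\|\nabla f\|\le\frac12$. This holds for every choice of the multipliers $\lambda$. Algorithm 2.1 needs $O(\eta^{-1/2})$ steps.*

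*Proof.* Let $\psi$ be smooth and convex, equal to $u^2/2$ on $[-2,2]$, and affine for large $|u|$. Let $F$ be smooth and convex, with $F=0$ on $(-\infty,0]$, $F'>0$ on $(0,\infty)$, and $F'=1$ on $[1,\infty)$. Take

$$f(u,v)=F(\psi(u)-v),\qquad x_0=(1,-\tfrac32),\qquad J(u,v)=\ln u+v+\tfrac32.$$

The last assertion follows from Theorem 3.3.

An $\eta$-curve never reaches a stationary point in finite time, so $v<\psi(u)$ along it. While $|u|\le2$, its velocity is $F'\cdot(-u+e_1,\,1+e_2)$ with $|e_1|,|e_2|\le3\eta$. For small $\eta$ this gives $|du/dv+u|\le18\eta$, and so $|u-e^{-(v+3/2)}|\le18\eta$. Thus $|u|<2$ persists and $-\frac32\le v<2$. It follows that

$$|J|\le C\eta\quad\text{at every }\eta\text{-reachable point}. \tag{4.4}$$

Now take a step $s=(s_1,d)$ from a nonstationary point with $0<u\le1$. With $\pi=F'+F''\cdot(us_1-d)$, equation (4.3) reads

$$(F'+\lambda)s_1=-\pi u,\qquad\lambda d=\pi.$$

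If $\lambda>0$, substituting these into the definition of $\pi$ shows that $0<\pi\le F'$. Then $d>0$ and

$$0\le-\frac{s_1}u\le\frac{\pi}{\pi+\lambda}=\frac d{1+d}.$$

If $\lambda=0$, then $\pi=0$, $s_1=0$ and $d=F'/F''>0$. In both cases $u/(1+d)\le u+s_1\le u$. The first coordinate stays in $(0,1]$, and $J$ increases by at least $d-\ln(1+d)$.

A point with $\|\nabla f\|\le\frac12$ has $\psi(u)-v<1$, so $v>-1$. If it is reached in $k$ steps, their values of $d$ sum to more than $\frac12$. The function $d-\ln(1+d)$ is convex and increasing for $d\ge0$, and it is at least $d^2/3$ on $[0,\frac12]$. Since $J(x_0)=0$, Jensen's inequality gives $J\ge1/(12k)$ at the final point. By (4.4), $k\ge c/\eta$. ∎

## 5. Conclusions

For nonconvex functions with known Lipschitz constants, following steepest descent to a fixed relative tolerance costs the same order in $\epsilon$ as the best known dimension-free methods for finding any stationary point. That order is $\epsilon^{-3/2}$ with Hessians and $\epsilon^{-7/4}$ with gradients alone. With Hessians, the dependence on the tolerance is also optimal for deterministic algorithms, and in this respect the gradient path is provably better than the optimal path.

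The limit is guaranteed to agree with that of (1.2) only when $\eta$ is below the margin. The margin can be very small, and the algorithms do not estimate it. Theorem 4.1 shows that deterministic methods cannot avoid a dependence on it. We have not determined the best dependence on $\eta$ for gradient methods, or for randomized methods that return only a point. An analysis of Algorithm 2.2 in finite precision also remains to be done.
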